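# A SHORT PROOF OF FISHMAN'S CRITERION FOR COORDINATE SELECTION IN GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Fishman's necessary and sufficient condition for a Gibbs sampler that alternates between two groups of coordinates to converge faster than one that selects coordinates at random without immediate repetition. The two samplers are instances of a single plan, and one recurrence and one test function yield both convergence rates. We prove the criterion, with no added hypothesis, for errors measured in any matrix norm. We also prove it for each individual transition probability whose leading error coefficients do not vanish. The published statement omits this proviso, and a four-site Ising model shows that it is false as printed.

*AMS subject classifications.* 60J10, 65C05.

*Key words and phrases.* Deterministic scan, Gibbs sampling, orthogonal projection, random scan.

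**Introduction.** In many Markov random fields, the coordinates fall into two groups, each conditionally independent given the other. A Gibbs sampler can then update the groups in turn. The main result of Fishman [(1996), Theorem 14] is an eigenvalue condition for this rule, his Plan 5, to approach equilibrium faster than his Plan 2, which selects at random any coordinate except the one just updated [see also Amit and Grenander (1991)].

Later work treats related comparisons. For two components, Qin and Jones (2022) and Qin (2022) relate the deterministic and random scan rates exactly. For more components, Guo, Kara and Zhang (2017) and Kwon (2026) give inequalities between spectral gaps. We know of no proof of Fishman's criterion other than the original. That proof draws on the spectra of the coordinate matrices (his Proposition 1), irreducibility (Proposition 2 and Theorem 11), Weyl's inequalities and a count of closed sets (Theorem 3), iterated conditioning for Plan 2 (Proposition 7), simultaneous diagonalization (Theorem 10) and a separate induction for Plan 5 (Theorem 12).

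The present paper replaces these seven results by one proposition with a proof of a few lines. The saving comes from treating Plan 5 as Plan 2 run on two blocks: when there are only two choices, forbidding repetition forces alternation.

Several ingredients are borrowed. The two transition matrix formulas, the eigenvalue bounds and the final comparison of dominant eigenvalues are Fishman's. He also remarks that the formulas resemble each other and that the plans coincide for two coordinates. The view of Gibbs updates as projections is standard [e.g., Amit (1991)], as is testing with a function of one coordinate. Diaconis, Khare and Saloff-Coste [(2008), Section 4.2] cancel repeated projections to expand a two-component random scan, and Guo, Kara and Zhang (2017) analyze the alternating scan by inserting a redundant random update.

One qualification is unavoidable. Fishman asserts his criterion for the ratio of errors at every pair of states, and his proof tacitly takes the dominant coefficients at each pair to be nonzero. For divergence at every pair, his condition is necessary but not sufficient. We therefore prove a corrected statement and disprove the printed one.

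Section 1 fixes notation. Section 2 analyzes the common plan, and Section 3 deduces the criterion. Section 4, which the proof does not use, gives the counterexample and shows that the second of Fishman's two cases never occurs. The proof relies only on elementary facts about projections and on the spectral theorem:

THEOREM 0. *A self-adjoint operator $\mathbf A$ on a nonzero finite-dimensional real inner product space has an orthonormal basis of eigenvectors. Its largest eigenvalue is $\max_{f\ne0}\langle f,\mathbf Af\rangle/\langle f,f\rangle$.*

A proof can be found in Horn and Johnson [(1985), Sections 4.1 and 4.2].

**1. Basic notation.** Let $\pi$ be a strictly positive probability mass function on a finite set $\mathscr S=\mathscr S_1\times\cdots\times\mathscr S_m$ with more than one element. We take $m\ge2$, since neither Plan 2 nor the criterion is defined for $m=1$. Functions on $\mathscr S$ carry the inner product $\langle f,g\rangle:=\sum_x\pi_xf(x)g(x)$, and *projection* means orthogonal projection. Let $\mathscr H$ be the space of functions with mean zero, and let $\boldsymbol\Sigma$ be the matrix whose rows all equal $\pi$.

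Let $\mathbf P_i$ be the transition matrix that redraws coordinate $i$ from its conditional distribution given the others. It acts on functions as a conditional expectation and so is a projection.

Assume that the coordinates split into nonempty groups $\mathscr M_1$ and $\mathscr M_2$ such that the conditional distribution of each coordinate depends only on the opposite group. Two updates in the same group commute, because neither changes a coordinate that the other reads. Hence $\mathbf M_j:=\prod_{i\in\mathscr M_j}\mathbf P_i$ is also a projection. Put

$$\mathbf L:=\frac1m(\mathbf P_1+\cdots+\mathbf P_m),\qquad \mathbf M:=\frac12(\mathbf M_1+\mathbf M_2).$$

As averages of projections, $\mathbf L$ and $\mathbf M$ are self-adjoint with eigenvalues in $[0,1]$. They fix the constants and therefore preserve $\mathscr H$. Their second largest eigenvalues, $\beta_1$ and $\gamma_1$ respectively, are thus their largest eigenvalues on $\mathscr H$. Let $\gamma_{\min}$ be the smallest positive eigenvalue of $\mathbf M$.

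**2. Selection without repetition.** Suppose that the coordinates are divided into $n\ge2$ blocks. For each $j$, let $\mathbf A_j$ be a transition matrix that is a projection and changes only block $j$.

PLAN R.

- Choose $I_1$ uniformly from $\{1,\dots,n\}$.
- For $t\ge2$, choose $I_t$ uniformly from $\{1,\dots,n\}\setminus\{I_{t-1}\}$.
- On step $t$, update the state by $\mathbf A_{I_t}$.

Its $t$-step transition matrix is $\mathbf Q_t:=\mathrm E(\mathbf A_{I_1}\cdots\mathbf A_{I_t})$.

Plan 2 is the case $n=m$, $\mathbf A_j=\mathbf P_j$. Plan 5, which picks the first group by a fair coin and alternates thereafter, is the case $n=2$, $\mathbf A_j=\mathbf M_j$. Their transition matrices after $km$ coordinate updates, written $\mathbf Q_{2,km}$ and $\mathbf Q_{5,km}$, correspond to $t=km$ and $t=2k$, respectively.

PROPOSITION 1. *Let $\mathbf A:=(\mathbf A_1+\cdots+\mathbf A_n)/n$. For each eigenvalue $\alpha$ of $\mathbf A$ on $\mathscr H$, let $\mathbf E_\alpha(\mathbf A)$ be the projection onto its eigenspace in $\mathscr H$. Then, for $t\ge2$,*

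$$\mathbf Q_t-\boldsymbol\Sigma=\sum_{\alpha>0}\alpha\left(\frac{n\alpha-1}{n-1}\right)^{t-1}\mathbf E_\alpha(\mathbf A).\tag{1}$$

*Moreover, the largest $\alpha$ is at least $1-1/n$.*

PROOF. After step $t\ge1$, update a block chosen uniformly from all $n$. With probability $1/n$ this is block $I_t$, and the extra factor is absorbed because $\mathbf A_{I_t}^2=\mathbf A_{I_t}$. Otherwise the update is distributed as step $t+1$ of the plan. Thus

$$\mathbf Q_t\mathbf A=\frac1n\mathbf Q_t+\frac{n-1}n\mathbf Q_{t+1},\qquad\text{that is,}\qquad \mathbf Q_{t+1}=\mathbf Q_t\,\frac{n\mathbf A-\mathbf I}{n-1}.$$

Since $\mathbf Q_1=\mathbf A$, the two sides of (1) agree on each eigenfunction in $\mathscr H$. Both annihilate the constants, so they are equal.

For the bound, take a nonzero $f\in\mathscr H$ that depends on a single coordinate. Then $n-1$ of the $\mathbf A_j$ fix $f$ and the remaining one is nonnegative definite, so $\langle f,\mathbf Af\rangle\ge(1-1/n)\langle f,f\rangle$. □

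**3. Comparing the plans.** Fishman's figure of merit, and its analog for a matrix norm $\|\cdot\|$, are

$$W^{(k)}_{xy}:=\frac{|\mathbf Q_{2,km}(x,y)-\pi_y|}{|\mathbf Q_{5,km}(x,y)-\pi_y|},\qquad W^{(k)}:=\frac{\|\mathbf Q_{2,km}-\boldsymbol\Sigma\|}{\|\mathbf Q_{5,km}-\boldsymbol\Sigma\|}.$$

Divergence as $k\to\infty$ means that Plan 5 is faster. We read $a/0$ as $\infty$ for $a>0$ and do not count $0/0$ as divergence. Suitable norms give the largest entrywise error, the total variation error from the worst starting state and the $L^2(\pi)$ operator error.

Define

$$\rho:=\frac{m\beta_1-1}{m-1},\qquad \sigma:=\max(2\gamma_1-1,\,1-2\gamma_{\min}).$$

Fishman's condition is

$$\begin{cases}\gamma_1<\tfrac12(1+\rho^{m/2}),&\text{if }\gamma_1+\gamma_{\min}\ge1,\\[2pt] \gamma_{\min}>\tfrac12(1-\rho^{m/2}),&\text{if }\gamma_1+\gamma_{\min}<1.\end{cases}\tag{2}$$

The *leading coefficients* of the two plans are the entries $u_{xy}$ and $v_{xy}$ of

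$$\mathbf U:=\beta_1\mathbf E_{\beta_1}(\mathbf L),\qquad \mathbf V:=\sum_{\gamma>0:\ |2\gamma-1|=\sigma}\gamma\,\operatorname{sgn}(2\gamma-1)\,\mathbf E_\gamma(\mathbf M),$$

where $\gamma$ ranges over eigenvalues of $\mathbf M$ on $\mathscr H$ and $\operatorname{sgn}0:=0$.

THEOREM 2. *Let $k\to\infty$.*

(a) *For every matrix norm, $W^{(k)}\to\infty$ if and only if (2) holds.*

(b) *If (2) holds, then $W^{(k)}_{xy}\to\infty$ whenever $u_{xy}\ne0$. If (2) fails, then $W^{(k)}_{xy}$ has a finite limit whenever $v_{xy}\ne0$. In particular, at each pair with nonzero leading coefficients, $W^{(k)}_{xy}\to\infty$ if and only if (2) holds.*

(c) *If $W^{(k)}_{xy}\to\infty$ for all $x,y\in\mathscr S$, then (2) holds.*

PROOF. Proposition 1 gives $\rho\ge(m-2)/(m-1)$ and $\gamma_1\ge\frac12$, so $\rho,\sigma\ge0$. The two cases of (2) correspond to the two terms in the maximum defining $\sigma$. Hence (2) says that

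$$\sigma^2<\rho^m.$$

The extreme positive eigenvalues of $\mathbf M$ on $\mathscr H$ are $\gamma_{\min}$ and $\gamma_1$, so $\sigma$ is the largest value of $|2\gamma-1|$ over these positive eigenvalues. By (1),

$$\mathbf Q_{5,km}-\boldsymbol\Sigma=\sigma^{2k-1}[\mathbf V+o(1)].\tag{3}$$

Distinct eigenspaces are orthogonal, so $\mathbf V\ne\mathbf 0$ exactly when $\sigma>0$.

If $m=2$, the plans coincide and every ratio that is defined equals 1. Also $\rho=2\gamma_1-1\le\sigma$, so (2) fails, as required.

If $m\ge3$, then $\rho\ge1/(m-1)$, so $0<\beta<\beta_1$ implies $-\rho<(m\beta-1)/(m-1)<\rho$. By (1),

$$\mathbf Q_{2,km}-\boldsymbol\Sigma=\rho^{km-1}[\mathbf U+o(1)],\qquad \mathbf U\ne\mathbf 0.\tag{4}$$

When $\sigma=0$, condition (2) holds and Plan 5 has no error, so the assertions follow from (4). When $\sigma>0$, division gives

$$W^{(k)}_{xy}=\frac\sigma\rho\left(\frac{\rho^m}{\sigma^2}\right)^k\frac{|u_{xy}|+o(1)}{|v_{xy}|+o(1)}.\tag{5}$$

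The same formula holds for $W^{(k)}$ with $\|\mathbf U\|$ and $\|\mathbf V\|$ in place of $|u_{xy}|$ and $|v_{xy}|$. This proves (a) and (b). Since some $v_{xy}$ is nonzero, (b) implies (c). □

The comparison extends to unrestricted uniform selection, Fishman's Plan 1. Its error $\mathbf L^{km}-\boldsymbol\Sigma$ has norm of exact order $\beta_1^{km}$, and $\beta_1\ge\rho$. Under (2), Plan 5 is therefore faster in norm than both random plans.

**4. Scope of the criterion.** The proviso $u_{xy}\ne0$ cannot be deleted from Theorem 2(b), even for the nearest-neighbor model on a circle with which Fishman illustrates the two-group structure.

PROPOSITION 3. *Let $\mathscr S=\{-1,1\}^4$, $\mathscr M_1=\{1,3\}$, $\mathscr M_2=\{2,4\}$ and*

$$\pi_x\propto3^{(x_1x_2+x_2x_3+x_3x_4+x_4x_1)/4}.$$

*Then $\beta_1=\frac78$, $\gamma_1=\frac34$ and $\gamma_{\min}=\frac14$, so (2) holds. Nevertheless, $W^{(k)}_{zz}\to0$ for $z=(1,-1,1,-1)$.*

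The calculation is deferred to the Appendix.

Formula (1) still decides every pair at which a leading coefficient vanishes. For $k$ of fixed parity, each signed error is a linear combination of sequences $r^k$ with distinct $r>0$. Call the largest $r$ with a nonzero coefficient its rate, and let the rate be 0 if there is none. Then $W^{(k)}_{xy}\to\infty$ exactly when, for both parities, the rate of Plan 2 at $(x,y)$ exceeds that of Plan 5.

Finally, a known symmetry of two projections [e.g., Qin (2022), Lemma 2.4] shows that only the first line of (2) ever applies. The anticommutation argument below follows Avron, Seiler and Simon (1994).

PROPOSITION 4. *One always has $\gamma_1+\gamma_{\min}=1$.*

PROOF. If $\mathbf Mf=f$, both projections $\mathbf M_j$ fix $f$. Then $f$ depends on neither group and is constant. Hence $\frac12\le\gamma_1<1$.

Let $\mathbf J:=\mathbf M_1-\mathbf M_2$. Idempotency gives $\mathbf M\mathbf J=\mathbf J(\mathbf I-\mathbf M)$ and $\mathbf J^2=4\mathbf M(\mathbf I-\mathbf M)$. Thus $\mathbf J$ carries an eigenfunction with eigenvalue $\gamma\in(0,1)$ to a nonzero eigenfunction with eigenvalue $1-\gamma$. This reflection exchanges the largest and smallest eigenvalues in $(0,1)$, which are $\gamma_1$ and $\gamma_{\min}$. □

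## APPENDIX

PROOF OF PROPOSITION 3. Read indices modulo 4. The conditional means are $\mathbf P_ix_i=(x_{i-1}+x_{i+1})/4$.

For Plan 2, we follow Glauber (1963) in using the basis of monomials $x_B:=\prod_{i\in B}x_i$. The operator $\mathbf G:=4(\mathbf I-\mathbf L)$ satisfies

$$\mathbf Gx_B=|B|\,x_B-\frac14\sum_{i\in B}(x_{i-1}+x_{i+1})\,x_{B\setminus\{i\}}.$$

It does not raise degree, so its matrix is block triangular. In the diagonal block of degree $d$, each column has diagonal entry $d$ and off-diagonal entries of total absolute value at most $d/2$. By Gershgorin's theorem [Horn and Johnson (1985), Section 6.1], every eigenvalue of that block lies within $d/2$ of $d$. The eigenvalues are real, so those arising from $d\ge2$ are at least 1.

The block of degree 0 corresponds to the constants. The block of degree 1 has eigenvalues $\frac12,1,1,\frac32$, and $\frac12$ belongs to the eigenfunction $x_1+x_2+x_3+x_4$. Therefore $\beta_1=\frac78$ is simple, $\rho=\frac56$, and all other eigenvalues of $\mathbf L$ on $\mathscr H$ lie in $[0,\frac34]$. The leading eigenfunction vanishes at $z$, so (1) yields

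$$\mathbf Q_{2,km}(z,z)-\pi_z=O\big((2/3)^{4k}\big).\tag{6}$$

For Plan 5, note that a state with 0, 2 or 4 disagreeing edges has probability $9/56$, $3/56$ or $1/56$, respectively. The eight states with $x_1\ne x_3$ each have two disagreeing edges, so $x_1x_3$ has mean $\frac17$. The mean-zero functions of $(x_1,x_3)$ are thus spanned by

$$f_1:=x_1+x_3,\qquad f_2:=x_1-x_3,\qquad f_3:=x_1x_3-\tfrac17.$$

Let $g_1,g_2,g_3$ be the same functions of $(x_2,x_4)$, and put $(c_1,c_2,c_3):=(\frac12,0,\frac18)$. The conditional means and conditional independence give

$$\mathbf M_1f_j=c_jg_j,\qquad \mathbf M_2g_j=c_jf_j,\qquad \mathbf M_2f_j=f_j,\qquad \mathbf M_1g_j=g_j.$$

Hence $\mathbf M(f_j\pm g_j)=\frac12(1\pm c_j)(f_j\pm g_j)$. Since $\mathbf M$ maps $\mathscr H$ into the span of these six functions, they account for all its positive eigenvalues on $\mathscr H$. In particular, $\gamma_1=\frac34$ and $\gamma_{\min}=\frac14$ are simple. Since $\sigma=\frac12<\frac{25}{36}=\rho^{m/2}$, condition (2) holds.

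At $z$, the eigenfunction $f_1+g_1$ vanishes, while $f_1-g_1$ equals 4. Therefore $v_{zz}\ne0$, and by (3) the error of Plan 5 at $(z,z)$ has exact order $4^{-k}$. Together with (6), this gives $W^{(k)}_{zz}=O\big((64/81)^k\big)$. □
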